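# Rust's Randomized Algorithm Is Nearly Optimal for Every Transition Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rust (1997) proposed solving a dynamic program on a random sample of states, and Bray (2022) argued that this breaks the curse of dimensionality only when the state has almost no memory. I show that no other method of uniformly approximating the solution does much better. Fix any transition law and let the utility range over all bounded functions. If the resulting continuation value functions can be stored in $n$ bits, in any representation, then Rust's algorithm computes them from nearly $n$ sampled states, once its sampling distribution and weights are tuned to the law. The same holds for Lipschitz utilities, under any law that preserves their smoothness. Both costs are governed by the metric entropy of the convex hull of the transition distributions. It follows that Bray's limitation binds every such method: polynomial storage permits only $O(\log d)$ nats of memory among $d$ state variables.

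*Keywords*: Markov decision process; curse of dimensionality; random Bellman operator; metric entropy; importance sampling.

## 1 Introduction

Rust (1997) showed that some dynamic programs with $d$ state variables can be solved on a random sample whose size is polynomial in $d$. Bray (2022) then identified the price. A polynomially bounded transition density passes only $O(\log d)$ nats of information from one period to the next, so nearly all the state variables must be close to noise.

Bray's argument concerns one algorithm. It leaves open the possibility that a transition law that defeats random sampling will yield to a sieve, an adaptive grid, or a neural network designed for that law. Worst-case lower bounds, such as Chow and Tsitsiklis's (1989), do not rule this out. They show that some law in a class is hard, whereas a researcher faces one particular law.

I compare Rust's algorithm with all of these alternatives, one transition law at a time. The benchmark is the number of bits needed merely to write down the solution, with computation free. I show that Rust's algorithm, suitably tuned, needs a sample barely larger than this number, apart from powers of the accuracy and the horizon. The two quantities therefore grow with $d$ at the same polynomial degree, or at the same exponential rate. I also give a necessary and sufficient condition for polynomial growth that involves only the transition law and the smoothness class.

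Earlier guarantees for random meshes give sufficient conditions (Rust, 1997; Bray, 2022; Belomestny et al., 2024). Like the sampling bounds of Langberg and Schulman (2010), they multiply a bound on the height of the densities by a measure of their variety. Each factor can be as large as the storage requirement. Sharper results are known for a single target distribution (Chatterjee and Diaconis, 2018), for a finite-dimensional linear space of densities (Bourgain et al., 1989; Talagrand, 1990), and for uniformly bounded functions under a given sampling distribution (Hu et al., 2022). To my knowledge, the near-linear bound for an arbitrary family of distributions is new.

## 2 Setup

I use the following conventions.

- $\|\cdot\|$ is the supremum norm, $\|\cdot\|_1$ is the Lebesgue $L^1$ norm, and $z_+\equiv\max(z,0)$. Functions are Borel measurable, and an empty maximum is zero.
- $c$ and $C$ are positive universal constants, which may change from line to line.
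- $\rho$ is an arbitrary metric on $[0,1]^d$. The set $\mathbb F$ comprises the functions with $\|f\|\le1$ and $|f(s)-f(t)|\le\rho(s,t)$, and $\mathbb F_+$ comprises its nonnegative members. Both sets are convex and closed under maxima, minima, and pointwise limits.
- For a finite signed measure $\mu$,
$$\|\mu\|_*\equiv\sup_{f\in\mathbb F}\int f\,d\mu\qquad\text{and}\qquad[\mu]_+\equiv\sup_{f\in\mathbb F_+}\int f\,d\mu .$$
Both functionals are subadditive and continuous in total variation.
- $w\nu$ is the measure with density $w$ relative to $\nu$.

The dynamic program has state space $[0,1]^d$, finite action space $\mathbb A$, and discount factor $\beta\in[0,1)$. The state-action pair $x=(s,a)$ yields utility $u_a(s)$ and draws the next state from probability measure $p_x$, which need not have a density. I call the Markov kernel $p$ the *transition law*, and write $(Pf)(x)\equiv\int f\,dp_x$. The *value function* $V$ and the *continuation value function* $W$ are the unique bounded solution of

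$$V(s)=\max_{a\in\mathbb A}\,\{u_a(s)+\beta W(s,a)\},\qquad W=PV. \tag{1}$$

The objective is to approximate $W$, which is all that an agent needs in order to act once she sees her current utilities. The transition law is fixed and known, and the utility is the input. This is the situation in structural estimation, where the law is estimated once and the program is then solved for many utilities.

**Assumption 1.** *The utility is admissible: $u_a\in\mathbb F$ for all $a\in\mathbb A$.*

**Assumption 2.** *The transition law preserves $\mathbb F$: if $f\in\mathbb F$ and $a\in\mathbb A$, then $(Pf)(\cdot,a)\in\mathbb F$.*

These assumptions cover three leading cases. First, if $\rho(s,t)=2$ for all $s\ne t$, then $\mathbb F$ contains every function bounded by one, $\|\cdot\|_*$ is the total variation norm, and Assumption 2 holds for every law. I call this the *bounded case*. Up to scale, it is Bray's class of utilities. Second, Rust's programs with Lipschitz utilities and densities satisfy both assumptions, after scaling the utility, when $\rho$ is a large enough multiple of Euclidean distance. Third, Assumption 2 holds for dynamics that do not expand distances on average, including deterministic ones.

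Under the two assumptions, value iteration preserves $\mathbb F/(1-\beta)$, so $(1-\beta)V\in\mathbb F$. Throughout, $\epsilon\in(0,1)$ is the error tolerance and $\gamma\equiv\epsilon(1-\beta)^2$.

## 3 Optimality of Randomization

A *design* is a sampling distribution $\nu$ together with weight functions $w_x(t)\ge0$. It may depend on the transition law but not on the utility. Rust's algorithm draws $t^1,\dots,t^b$ independently from $\nu$ and replaces $P$ in (1) with

$$(\hat Pf)(x)\equiv\frac{\sum_{i=1}^b f(t^i)w_x(t^i)}{\sum_{i=1}^b w_x(t^i)},$$

where $0/0\equiv0$. Call the resulting solution $(\hat V,\hat W)$. Finding it amounts to solving a dynamic program with $b$ states. Rust took $\nu$ to be uniform and $w_x$ to be the transition density, and Bray's supplement allows a general $\nu$. The designs constructed below satisfy $\|w_x\nu-p_x\|_*\le\gamma$, so they apply Rust's algorithm to a slight perturbation of the true law.

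I compare three quantities, each of which is infinite if no number qualifies.

**Definition 1.** *The* sample requirement *$b(\epsilon)$ is the smallest $b\ge1$ for which some design achieves $\mathrm E(\|\hat W-W\|)\le\epsilon$ for every admissible utility.*

**Definition 2.** *The* storage requirement *$n(\delta)$ is the smallest integer $n\ge1$ for which some list of $2^n$ functions contains, for every admissible utility, a function within supremum distance $\delta$ of $W$.*

**Definition 3.** *A* forecast *is a finite mixture of the distributions $p_x$. The* forecast entropy *$H(\delta)$ is the smallest $H\ge1$ for which the forecasts can be partitioned into at most $e^H$ cells of $\|\cdot\|_*$-diameter at most $\delta$.*

For example, suppose that a sieve or network with $r$ parameters, each stored to $\ell$ bits, can represent every $W$ within $\delta$. Then $n(\delta)\le r\ell$, however hard the parameters are to find. The first proposition is the main result.

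**Proposition 1.** *Under Assumptions 1 and 2, every integer $J\ge1$ satisfies*

$$b(\epsilon)\le C\,(J/\gamma)^{20}\;n\big(c\gamma^2/J^2\big)^{1+1/J}.$$

**Proposition 2.** *Suppose a randomized algorithm asks at most $B$ adaptively chosen yes-or-no questions about the utility and then reports a function whose expected supremum distance from $W$ is at most $\epsilon$, for every admissible utility. Then $n(4\epsilon)\le B+1$. In particular,*

$$n(8\epsilon)\le1+|\mathbb A|\,b(\epsilon)\lceil\log_2(1/\gamma)\rceil .$$

**Proposition 3.** *Under Assumptions 1 and 2:*

*(a) $H(66\delta)\le5\delta^{-2}n(\delta)\log(4n(\delta)/\delta)$ for all $\delta\in(0,1/16]$.*

*(b) $b(\epsilon)\le CJ^8\gamma^{-6}\big(H\log(2H)\big)^{1+1/J}$ for every integer $J\ge1$, where $H=H(c\gamma^2/J^2)$.*

**Corollary 1.** *Consider a sequence of transition laws and metrics that satisfy Assumption 2, indexed by $d$, with $\beta$ and $\mathbb A$ fixed. If one of $b_d(\epsilon)$, $n_d(\epsilon)$, and $H_d(\epsilon)$ is polynomially bounded in $d$ for every $\epsilon$, then so are the other two. Moreover, for any positive sequence $r_d\to\infty$,*

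$$\sup_\epsilon\limsup_{d\to\infty}\frac{\log b_d(\epsilon)}{r_d}=\sup_\epsilon\limsup_{d\to\infty}\frac{\log n_d(\epsilon)}{r_d}=\sup_\epsilon\limsup_{d\to\infty}\frac{\log H_d(\epsilon)}{r_d}.$$

Setting $r_d=\log d$ equates polynomial degrees, and setting $r_d=d$ equates exponential rates. By Proposition 2, neither adaptivity nor richer information about the utility can improve on these rates. The constants depend on neither the dimension, the metric, nor the law. The powers of $1/\gamma$ are large, and I have not tried to minimize them. The results concern growth in the dimension, not convergence rates in $\epsilon$.

The proof rests on a tradeoff: the transition distributions cannot be both sharply peaked and highly varied. Peaks of height $m$ occupy about a $1/m$ fraction of the state space, so $m$ of them barely overlap. A few forecasts thus reveal $m$ peaks at once, which leaves only about $H/m$ nats to describe each. I cut every transition distribution into layers by height. Within each layer, height times entropy is then roughly $H$, and this product is what sampling costs.

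The design in Proposition 1 comes from a fixed-point theorem, and its weights may be hard to compute. Under Rust's smoothness condition, a somewhat larger sample makes an elementary design sufficient.

**Proposition 4.** *In the bounded case, suppose the law has Lebesgue densities with $|p_a(t|s)-p_a(t|s')|\le\ell(t)|s-s'|$, where $|\cdot|$ is Euclidean length, $\|\ell\|_1\le L$, and $L\ge1$. If $n(c\gamma)<\infty$, then there is a sum $h$ of $k\le C\gamma^{-2}n(c\gamma)$ transition densities with the following property. Sampling*

$$b=\lceil C\gamma^{-2}kd\log(2d|\mathbb A|L/\gamma)\rceil$$

*states from $h/k$ and using weights $\min(p_a(t|s)/h(t),1)$ achieves $\mathrm E(\|\hat W-W\|)\le\epsilon$ for every admissible utility.*

This design combines Broadie and Glasserman's (2004) mixture sampling with Ionides's (2008) truncated weights, and it is specified by a list of $k$ state-action pairs. Suppose $\log L$ is polynomially bounded and the densities can be evaluated and sampled efficiently. Then, given this list, polynomial storage implies polynomial running time.

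## 4 Limitation of Every Method

Bray's limitation turns out to be a consequence of storage alone.

**Proposition 5.** *Under Assumptions 1 and 2, let $\delta\in(0,1/16]$ and $n=n(\delta)<\infty$. There are a forecast $\nu$ and a transition law $\underline p$ such that, for all $x$,*

$$\underline p_x\le(4n/\delta)\,\nu\qquad\text{and}\qquad\|\underline p_x-p_x\|_*\le28\delta .$$

*For every admissible utility, the value functions under $p$ and $\underline p$ differ by at most $28\delta/(1-\beta)^2$.*

The Kullback-Leibler divergence of $\underline p_x$ from $\nu$ is thus at most $\log(4n/\delta)$, which is $O(\log d)$ when storage is polynomial. As in Bray's Lemma 1, the chain rule divides this budget among the $d$ state variables. So at each state-action pair, all but $O(\log d)$ of them have conditional distributions within any fixed expected divergence of those of $\nu$, which ignore the past.

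Little memory is necessary but not sufficient. Halve every axis of the cube, and let $p_x$ range over the uniform distributions on all unions of half of the $2^d$ subcubes. Every density is then at most two, yet in the bounded case the forecast entropy is exponential in $d$.

These lower bounds have three boundaries. First, they concern methods that report all of $W$. Simulating afresh from each state of interest is a different problem (Kearns et al., 2002; Beck et al., 2023; Belomestny, 2026). Second, they concern the whole class of admissible utilities, and a narrow parametric family can be easier. Third, they use the supremum norm. Bray regarded the choice between this norm and the $L^1$ norm as practically immaterial, but here it is decisive.

**Proposition 6.** *In the bounded case, let $\beta>0$, let $y(z)$ equal $1$ for $z\ge1/2$ and $-1$ otherwise, and let*

$$p_a(t|s)=\prod_{i=1}^d\big(1+r_{ai}\,y(s_i)y(t_i)\big),$$

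*where every $r_{ai}$ lies in a fixed interval $[r_-,r_+]\subset(0,1)$.*

*(a) Under every design, some admissible utility has*

$$\mathrm E(\|\hat V-V\|_1)\ge\frac\beta2\Big((1-\beta)r_--\sqrt{2\log(b+1)/d}\Big).$$

*(b) For each fixed $\epsilon$, a sampling algorithm with signed weights approximates $V$ within expected $L^1$ error $\epsilon$, for every admissible utility, in time polynomial in $d$.*

All $d$ state variables in this example are persistent. So under the $L^1$ criterion, Rust's algorithm can be exponentially worse than the best method, and memory need not prevent polynomial-time solution.

## Proofs

I use three published results.

- **KKM lemma** (Knaster et al., 1929). Let $\mathcal P$ be finite, and for each $p\in\mathcal P$ let $\Pi_p$ be a closed set of probability distributions on $\mathcal P$. If every distribution $\pi$ belongs to $\Pi_p$ for some $p$ with $\pi(p)>0$, then some $\pi$ belongs to every $\Pi_p$.
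- **Minimax theorem** (Fan, 1953). Suppose a function on the product of a compact convex set and a convex set is affine in each argument and continuous in the first. Then minimizing over the first argument commutes with taking the supremum over the second.
- **Maximal inequality** (a case of van der Vaart, 1998, Lemma 19.33). Let $\mathcal G$ be a finite set of functions with $\|g\|\le M$ and $\int g^2d\nu\le2M$. If $\eta\in(0,1]$ and $b\ge\eta^{-2}M\log(1+|\mathcal G|)$, then
$$\mathrm E\Big(\max_{g\in\mathcal G}\Big|\frac1b\sum_{i=1}^bg(t^i)-\int g\,d\nu\Big|\Big)\le C\eta .$$

*Proposition 2 Proof.* Take $K$ admissible utilities whose continuation value functions are pairwise more than $4\epsilon$ apart. For each, Markov's inequality puts the report within $2\epsilon$ of the truth with probability at least $1/2$. Given the algorithm's random seed, there are at most $2^B$ possible reports, and each is within $2\epsilon$ of at most one of the $K$ functions. Hence $K/2\le2^B$. A maximal such family comes within $4\epsilon$ of every $W$, so $n(4\epsilon)\le B+1$.

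Rust's $\hat W$ depends on only $|\mathbb A|b$ utility values, and $\lceil\log_2(1/\gamma)\rceil$ questions determine each of them within $\gamma$. This rounding changes $\hat W$ by at most $\gamma/(1-\beta)\le\epsilon$. The first claim, with tolerance $2\epsilon$, gives the second. □

**Lemma 1.** *For probability measures $p$ and $\nu$ and $M>0$, some $g\in\mathbb F_+$ attains $[p-M\nu]_+$. This function, which I call the* peak *of $p$ over $M\nu$, satisfies*

$$\int g\,d\nu\le1/M\qquad\text{and}\qquad\int(f-g)_+\,dp\le M\int f\,d\nu\quad\text{for all }f\in\mathbb F_+. \tag{2}$$

*Proof.* Let $\Lambda(f)\equiv\int f\,d(p-M\nu)$, and let $\Lambda^*$ be its supremum over $\mathbb F_+$. For $f,f'\in\mathbb F_+$,

$$\Lambda(\max(f,f'))=\Lambda(f)+\Lambda(f')-\Lambda(\min(f,f'))\ge\Lambda(f)+\Lambda(f')-\Lambda^*.$$

So if $\Lambda(g_k)\ge\Lambda^*-2^{-k}$, dominated convergence gives $\Lambda(\sup_{k\ge l}g_k)\ge\Lambda^*-2^{1-l}$, and $g\equiv\limsup_kg_k$ attains $\Lambda^*$. (If there are several maximizers, fix one.) The first inequality in (2) follows from $\Lambda(g)\ge\Lambda(0)=0$. The second follows from $\Lambda((f-g)_+)=\Lambda(\max(f,g))-\Lambda(g)\le0$ and $(f-g)_+\le f$. □

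**Lemma 2.** *Let $\mu$ be a finite nonnegative measure and $\nu$ a probability measure with $[\mu-M\nu]_+\le\eta$. Then some function $w$ with $0\le w\le M$ satisfies $\|\mu-w\nu\|_*\le\eta$. In particular, the masses of $\mu$ and $w\nu$ differ by at most $\eta$.*

*Proof.* The set $\{w:0\le w\le M\}$ is convex and weakly compact in $L^2(\nu)$. By the minimax theorem,

$$\min_w\sup_{f\in\mathbb F}\int f\,d(\mu-w\nu)=\sup_{f\in\mathbb F}\Big(\int f\,d\mu-M\int f_+\,d\nu\Big)\le[\mu-M\nu]_+ .$$

The last claim holds because $\pm1\in\mathbb F$. □

*Proposition 5 Proof.* For $f\in\mathbb F$, the utility $u_a=(f-\beta(Pf)(\cdot,a))/2$ is admissible and has $V=f/2$ and $W=Pf/2$. Hence $\mathbb F$ splits into at most $2^n$ classes, within each of which $\|Pf-Pf'\|\le4\delta$. Let $\mathbb F_0$ contain one member of each class. Any two forecasts then satisfy

$$\|p-p'\|_*\le8\delta+\max_{f\in\mathbb F_0}\Big|\int f\,d(p-p')\Big|. \tag{3}$$

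Divide $[-1,1]^{\mathbb F_0}$ into finitely many boxes of side at most $4\delta$, and sort the pairs $x$ by the box that contains $((Pf)(x))_{f\in\mathbb F_0}$. Let $\mathcal P$ contain one representative $p_x$ from each occupied box. By (3), every $p_x$ is within $12\delta$ of its representative.

Let $M\equiv2n/\delta$. For a distribution $\pi$ on $\mathcal P$, let $\nu_\pi\equiv\sum_p\pi(p)p$. I claim that some $p$ with $\pi(p)>0$ satisfies

$$[p-M\nu_\pi]_+\le8\delta. \tag{4}$$

Suppose not. Draw $p_1,\dots,p_{3n}$ independently from $\pi$, and let $g_i$ be the peak of $p_i$ over $M\nu_\pi$, so that $\int g_i\,dp_i>8\delta$. For $j\ne i$, independence and (2) give $\mathrm E(\int g_j\,dp_i)=\mathrm E(\int g_j\,d\nu_\pi)\le1/M$. By Markov's inequality, each $i$ satisfies $\sum_{j\ne i}\int g_j\,dp_i\le4\delta$ with probability at least $1/2$. So in some realization, the set $I$ of such indices has more than $n$ members.

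For $A\subseteq I$, define $F_A\equiv\max_{i\in A}g_i\in\mathbb F$. If $i\in A\setminus A'$, then $\int(F_A-F_{A'})\,dp_i>4\delta$. The $2^{|I|}>2^n$ functions $F_A$ therefore lie in distinct classes. This contradiction proves the claim.

Condition (4) is closed in $\pi$, so the KKM lemma provides one $\nu=\nu_\pi$ for which it holds for all $p\in\mathcal P$. Lemma 2 then approximates each $p\in\mathcal P$ within $8\delta$ by a measure below $M\nu$, whose mass is within $8\delta\le1/2$ of one. Normalizing yields a probability measure below $2M\nu$ and within $16\delta$ of $p$. Let $\underline p_x$ be this measure for the representative of $p_x$.

Finally, since $(1-\beta)V\in\mathbb F$, the Bellman operator of $\underline p$ moves $V$ by at most $28\delta/(1-\beta)$. That operator is a $\beta$-contraction, which gives the last claim. □

*Proposition 3(a) Proof.* I use a multiplicative weights argument, as in Hardt and Rothblum (2010). Assume $n=n(\delta)<\infty$, and keep $\nu$ and $\mathbb F_0$ from the previous proof. By mixing the measures $\underline p_x$, we can assign to each forecast $p$ a probability measure $q\nu$ with $q\le4n/\delta$ and $\|p-q\nu\|_*\le28\delta$.

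Start from $v=1$. Whenever some $f\in\mathbb F_0\cup-\mathbb F_0$ has $\int f(q-v)\,d\nu>\delta$, record one such $f$ and replace $v$ with $ve^{\delta f}/\int ve^{\delta f}d\nu$. By Hoeffding's lemma, this lowers $\int q\log(q/v)\,d\nu$ by

$$\delta\int fq\,d\nu-\log\int ve^{\delta f}d\nu\ \ge\ \delta\int f(q-v)\,d\nu-\delta^2/2\ >\ \delta^2/2 .$$

The divergence starts at no more than $\log(4n/\delta)$ and is never negative. So the process stops within $T\equiv2\delta^{-2}\log(4n/\delta)$ steps, and there are at most $(2^{n+1}+1)^T\le e^{5nT/2}$ possible records.

Two forecasts with the same record end with the same $v$. Their integrals of any $f\in\mathbb F_0$ thus differ by at most $2\delta+56\delta$, and (3) puts them within $66\delta$ of each other. □

The next lemma is the tradeoff between height and variety.

**Lemma 3.** *Let $H=H(\zeta)<\infty$, let $\mathcal P$ be a finite set of forecasts, let $m\ge1$ be an integer, and let $R\equiv\lceil16\log(2m)\rceil$. There are a probability measure $\nu$ and a partition of $\mathcal P$ into at most $\exp(5+4RH/m)$ groups such that any $p$ and $p'$ in the same group satisfy*

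$$[p-p'-(4m/\zeta)\nu]_+\le208\zeta .$$

*Proof.* I first show that two lists of $m$ forecasts with similar partial averages must have mostly similar entries. I then use the fact that two random lists have similar partial averages fairly often. The idea of identifying large entries from a few subset sums comes from group testing (see Cormode and Muthukrishnan, 2005).

Fix $R$ splits of $\{1,\dots,m\}$ into two sides such that every two indices are separated by at least $R/4$ of the splits. These exist because uniformly random splits fail for a given pair with probability at most $e^{-R/8}\le(2m)^{-2}$. Define the *signature* of a list $(p_1,\dots,p_m)$ as the record of which cell of Definition 3 contains $\sum_{j\in A}p_j/|A|$, for each nonempty side $A$ of each split. There are at most $e^{2RH}$ signatures. Two lists with the same signature satisfy

$$\Big\|\sum_{j\in A}(p_j-p_j')\Big\|_*\le|A|\zeta \tag{5}$$

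for every side $A$, and hence also for $A=\{1,\dots,m\}$.

Fix a distribution $\pi$ on $\mathcal P$, and let $\kappa\equiv(m/\zeta)\nu_\pi$. Call $p$ and $p'$ *neighbors* if

$$[p-p'-\kappa]_++[p'-p-\kappa]_+\le52\zeta ,$$

and let $\mathcal N_\pi(p)\subseteq\mathcal P$ be the set of neighbors of $p$, which includes $p$. Given a list, let $g_i$ be the peak of $p_i$ over $\kappa$. Call the list *good* if $G\equiv\sum_{i}\sum_{j\ne i}\int g_i\,dp_j\le2m\zeta$. For a list drawn independently from $\pi$, (2) gives $\mathrm E(G)\le m\zeta$, so the list is good with probability at least $1/2$.

Now take two good lists with the same signature, and let $g_i$ and $G$ refer to the first. Each $i\ne j$ is opposite $j$ in at least a quarter of the splits, and $\max_{i\notin A}g_i\in\mathbb F$. With (5), these facts give

$$\sum_j\int\max_{i\ne j}g_i\,dp'_j\ \le\ \frac4R\sum_{\text{splits}}\ \sum_{\text{sides }A}\ \sum_{j\in A}\int\max_{i\notin A}g_i\,dp_j'\ \le\ 4(m\zeta+G)\ \le\ 12m\zeta. \tag{6}$$

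Let $f_1,\dots,f_m\in\mathbb F_+$ be arbitrary, and define $\bar f_j\equiv\min(f_j,g_j)$ and $F\equiv\max_j\bar f_j\in\mathbb F$. Note that $\bar f_j\le F\le\bar f_j+\max_{i\ne j}g_i$. Therefore

$$\begin{aligned}
\sum_j\int f_j\,d(p_j-p_j'-\kappa)&\le\sum_j\int\bar f_j\,d(p_j-p_j')\\
&\le\sum_j\int F\,d(p_j-p_j')+\sum_j\int\max_{i\ne j}g_i\,dp_j'\\
&\le13m\zeta ,
\end{aligned}$$

where the first line uses (2) and the last uses (5) and (6). Taking suprema gives $\sum_j[p_j-p_j'-\kappa]_+\le13m\zeta$, and the same holds with the lists exchanged. So $p_j$ and $p_j'$ are neighbors for at least $m/2$ values of $j$.

Next, draw all $2m$ entries of the two lists independently from $\pi$. By the Cauchy-Schwarz inequality, the probability that both lists are good and have the same signature is at least $e^{-2RH}/4$. Let $\omega$ be the largest value of $\pi(\mathcal N_\pi(p))$ among $p$ with $\pi(p)>0$. The pairs $(p_j,p_j')$ are independent, so the probability that at least $m/2$ of them are neighbors is at most $2^m\omega^{m/2}$. Hence $2^m\omega^{m/2}\ge e^{-2RH}/4$, and some $p$ with $\pi(p)>0$ satisfies

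$$\pi(\mathcal N_\pi(p))\ge\exp(-5-4RH/m). \tag{7}$$

For fixed $p$ and $p'$, being neighbors is a closed condition on $\pi$. So the left side of (7) is upper semicontinuous in $\pi$, and (7) is also a closed condition. The KKM lemma provides one $\pi$ for which (7) holds for all $p\in\mathcal P$. Set $\nu=\nu_\pi$.

Choose a maximal set of centers in $\mathcal P$ with disjoint sets of neighbors. By (7), there are at most $\exp(5+4RH/m)$ centers. By maximality, each $p$ shares a neighbor with some center, and we assign it to one such center's group. Two members of a group are then linked by four neighbor relations, and subadditivity gives the result. □

**Lemma 4.** *Given a design, let $(\tilde Pf)(x)\equiv\sum_{i=1}^bf(t^i)w_x(t^i)/b$. If $\mathrm E(\|\tilde Pf-Pf\|)\le\gamma/2$ for each $f\in\mathbb F$, then $\mathrm E(\|\hat W-W\|)\le\epsilon$ for every admissible utility.*

*Proof.* This is Rust's argument. Since $\tilde PV=(\hat PV)(\tilde P1)$, we have $\|\hat PV-\tilde PV\|\le\|V\|\,\|\tilde P1-P1\|$. Both $1$ and $(1-\beta)V$ belong to $\mathbb F$, so $\mathrm E(\|\hat PV-PV\|)\le\gamma/(1-\beta)$. The result follows from

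$$\|\hat W-W\|\le\|\hat V-V\|+\|\hat PV-PV\|\le\beta\|\hat W-W\|+\|\hat PV-PV\| .\qquad\square$$

*Proposition 3(b) Proof.* Let $\eta\equiv c\gamma/J$, where $c\le1/625$ is chosen at the end. Let $\zeta\equiv\eta^2$, and assume $H=H(\zeta)<\infty$.

*Step 1: Representatives.* Let $\mathcal P$ contain one transition distribution from each cell that has one, so $|\mathcal P|\le e^H$. We need a measurable assignment of each $x$ to a nearby member of $\mathcal P$. For each ordered pair $p,p'\in\mathcal P$, choose $f\in\mathbb F$ with $\int f\,d(p-p')\ge\|p-p'\|_*-\zeta$. Assign $x$ to the first $p\in\mathcal P$ whose integrals of these finitely many functions are all within $\zeta$ of those of $p_x$. The member of $\mathcal P$ in the cell of $p_x$ qualifies, and any two qualifying members are within $3\zeta$ of each other. So the assigned $p$ satisfies $\|p_x-p\|_*\le4\zeta$.

*Step 2: Nested groups.* Choose an integer $N\le CH\log(2H)$ with $\lceil16\log(2N)\rceil H\le N$. For each level $j=0,\dots,J-1$, apply Lemma 3 with $m_j\equiv\lceil N^{1-j/J}\rceil$. This yields a measure $\nu_j$ and a partition of $\mathcal P$ into at most $\exp(9N^{j/J})$ groups.

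For $1\le j<J$, replace the level-$j$ partition with the common refinement of levels $1$ through $j$, and let level $J$ consist of singletons. Levels $1$ through $J$ are now nested, and level $j\ge1$ has at most $\exp(9JN^{j/J})$ groups. Choose a leader in each group at each level.

Let $\nu_J$ be the average of the level-$0$ leaders, of which there are at most $e^9$. The sampling distribution $\nu$ is the average of $\nu_0,\dots,\nu_J$. With $K_j\equiv8Jm_j/\eta^2$, any two members of a level-$j$ group satisfy

$$[p-p'-K_j\nu]_+\le208\eta^2,\qquad 0\le j<J. \tag{8}$$

Each level-$0$ leader is at most $2Je^9\nu$, so every $p\in\mathcal P$ also satisfies

$$[p-(K_0+2Je^9)\nu]_+\le208\eta^2. \tag{9}$$

*Step 3: Layers.* Fix $p\in\mathcal P$, and let $p^j$ be the leader of its level-$j$ group, so that $p^J=p$. For $1\le j<J$, let $g_j$ be the peak of $p^j$ over $(K_j/\eta^2)\nu$, and let $\chi_j\equiv\min(1,g_j/\eta)$. For $f\in\mathbb F_+$ we have $f(1-\chi_j)\le(f-g_j)_++\eta$, because $g_j<\eta$ wherever $\chi_j<1$. So (2) gives

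$$K_j\int\chi_j\,d\nu\le\eta\qquad\text{and}\qquad\int f(1-\chi_j)\,dp^j\le\frac{K_j}{\eta^2}\int f\,d\nu+\eta. \tag{10}$$

Set $\chi_0\equiv0$ and $\chi_J\equiv1$, and for $j=1,\dots,J$ define

$$\psi_j\equiv\max_{i\le j}\chi_i-\max_{i<j}\chi_i .$$

These functions sum to one and satisfy $0\le\psi_j\le\min(\chi_j,1-\chi_{j-1})$. Because the levels are nested, the measure $\psi_jp^j$ depends on $p$ only through its level-$j$ group.

Each $\chi_j$ is $(1/\eta)$-Lipschitz and each $\psi_j$ is $(2/\eta)$-Lipschitz under $\rho$. So for $f\in\mathbb F_+$, both $(\eta/3)f\psi_j$ and $(\eta/3)f(1-\chi_j)$ belong to $\mathbb F_+$. For $j<J$, (8) and (10) therefore give

$$\Big|\int f\psi_j\,d(p-p^j)\Big|\le K_j\int\chi_j\,d\nu+624\eta\le625\eta ,$$

and for $j=J$ the left side is zero. Splitting a general $f\in\mathbb F$ into its positive and negative parts yields

$$\Big\|p-\sum_{j=1}^J\psi_jp^j\Big\|_*\le1250J\eta. \tag{11}$$

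*Step 4: Weights.* For $j\ge2$, the leaders $p^j$ and $p^{j-1}$ lie in the same level-$(j-1)$ group. So for $f\in\mathbb F_+$, (8) and (10) give

$$\begin{aligned}
\int f\psi_j\,dp^j&\le\int f(1-\chi_{j-1})\,dp^j\\
&\le\int f(1-\chi_{j-1})\,dp^{j-1}+K_{j-1}\int f\,d\nu+624\eta\\
&\le\frac{2K_{j-1}}{\eta^2}\int f\,d\nu+625\eta .
\end{aligned}$$

For $j=1$ we use (9) instead. In both cases,

$$[\psi_jp^j-M_j\nu]_+\le625\eta,\qquad\text{where}\quad M_j\equiv CJ\eta^{-4}N^{1-(j-1)/J}.$$

Lemma 2 now provides one function $\Delta_j$ for each level-$j$ group, with $0\le\Delta_j\le M_j$, $\int\Delta_j\,d\nu\le2$, and $\|\psi_jp^j-\Delta_j\nu\|_*\le625\eta$. Define $w_x\equiv\sum_{j=1}^J\Delta_j$, using the groups of the $p$ assigned to $x$. By Step 1 and (11),

$$\|p_x-w_x\nu\|_*\le CJ\eta. \tag{12}$$

*Step 5: Sampling.* Fix $f\in\mathbb F$. At level $j$ there are at most $\exp(9JN^{j/J})$ functions $f\Delta_j$, each bounded by $M_j$ and with second moment at most $2M_j$. At every level, the product of height and entropy satisfies

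$$M_j\log\big(1+\exp(9JN^{j/J})\big)\le CJ^2\eta^{-4}N^{1+1/J}.$$

So with $b=\lceil CJ^2\eta^{-6}N^{1+1/J}\rceil$, the maximal inequality bounds each level's expected sampling error by $C\eta$. Summing over levels and adding (12) gives $\mathrm E(\|\tilde Pf-Pf\|)\le CJ\eta$. This is at most $\gamma/2$ when $c$ is small enough, and Lemma 4 applies. Substituting for $\eta$ and $N$ gives the stated bound. □

*Proposition 1 Proof.* Apply Proposition 3(b) with $2J$ in place of $J$. By Proposition 3(a), the entropy that appears there satisfies $H\log(2H)\le C(J/\gamma)^5\,n\log^2(2n)$, where $n=n(c\gamma^2/J^2)$ for a suitable $c$. Since $1+1/(2J)\le3/2$,

$$b(\epsilon)\le CJ^8\gamma^{-6}(J/\gamma)^{15/2}\,n^{1+1/(2J)}\log^3(2n).$$

The result follows from $\log^3(2n)\le CJ^3n^{1/(2J)}$. □

*Corollary 1 Proof.* Fix $J$. Propositions 2 and 3 bound $\log b_d$ by $\log H_d$, $\log H_d$ by $\log n_d$, and $\log n_d$ by $\log b_d$. Each bound involves a factor of at most $1+2/J$, along with an additive constant and a change of tolerance that do not depend on $d$. This proves the first claim. For the second, divide by $r_d$, take the limit superior and the supremum over tolerances, and let $J\to\infty$. □

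*Proposition 4 Proof.* Write $p_x$ for the density as well as the measure. Apply Proposition 5 with $\delta=c\gamma<1/84$. Let $z$ be the density of its dominating measure $(4n/\delta)\nu$, and let $\tau\equiv28\delta$. Then $\|(p_x-z)_+\|_1\le\tau$, so $p_x$ puts mass at most $2\tau$ on the set $\{p_x>2z\}$.

Start from $h=0$, and add $p_x$ to $h$ whenever some $x$ has $\|(p_x-h)_+\|_1>3\tau$. Such a $p_x$ puts mass greater than $\tau$ on $\{h<p_x\le2z\}$, where $h+p_x\le4z$. So each addition raises $\|\min(h,4z)\|_1$ by more than $\tau$. This norm never exceeds $16n/\delta$, so the process stops after $k$ additions, with $1\le k\le n/\delta^2$.

Sample from $h/k$ and use $w_x\equiv k\min(p_x/h,1)$, with $w_x\equiv0$ where $h=0$. The factor $k$ does not affect $\hat P$. The measure $w_xh/k$ has density $\min(p_x,h)$, which is within $3\tau$ of $p_x$.

Take a grid of at most $\lceil L\sqrt d/\delta\rceil^d$ states that comes within $\delta/L$ of every state. Moving $s$ to the nearest grid point changes $w_x(t)$ by at most $(\delta/L)k\ell(t)/h(t)$. This bound does not depend on $x$, and its mean under $h/k$ is at most $\delta$. On the grid, the maximal inequality applies with $M=k$ and $\eta=\delta$. The stated sample size thus gives $\mathrm E(\|\tilde Pf-Pf\|)\le C\delta$ for each $f\in\mathbb F$, and Lemma 4 applies when $c$ is small enough. □

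*Proposition 6 Proof.* (a) Fix an action $a$. For each coordinate $l$, let $u_a(s)=(1-\beta)y(s_l)/2$, and give all other actions utility $-1$. Always choosing $a$ yields values in $[-1/2,1/2]$ in both the true and the sampled program, so it is optimal in both. Solving the two linear systems gives

$$V(s)-u_a(s)=\frac{\beta r_{al}(1-\beta)}{2(1-\beta r_{al})}\,y(s_l)\qquad\text{and}\qquad\hat V(s)-u_a(s)=\frac\beta2\sum_{i=1}^bv_i(s)\,y(t^i_l),$$

where the $v_i(s)$ are nonnegative, sum to at most one, and do not depend on $l$. Now use $\|\hat V-V\|_1\ge\int y(s_l)(V(s)-\hat V(s))\,ds$. The average over $l$ of the $L^1$ errors is at least

$$\frac\beta2\Big((1-\beta)r_--\int\max_{i\le b}\Big(\frac1d\sum_{l=1}^dy(s_l)y(t_l^i)\Big)_+ds\Big).$$

Under Lebesgue measure the $y(s_l)$ are independent random signs. So for every sample, the sub-Gaussian maximal bound makes the integral at most $\sqrt{2\log(b+1)/d}$. Some $l$ therefore has the stated expected error.

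(b) I use the low-degree truncation of Linial et al. (1993). For $I\subseteq\{1,\dots,d\}$, let $y_I(s)\equiv\prod_{i\in I}y(s_i)$ and $r_{aI}\equiv\prod_{i\in I}r_{ai}$. The $y_I$ are orthonormal, and $p_a(t|s)=\sum_Ir_{aI}y_I(s)y_I(t)$. Given $\tau>0$, choose $k$ with $r_+^k\le\tau$, and use the signed weights

$$w_{(s,a)}(t)\equiv\sum_{|I|\le k}r_{aI}\,y_I(s)y_I(t).$$

By Bessel's inequality, this truncation changes $(Pf)(\cdot,a)$ by at most $\tau\|f\|$ in $L^2$. Also, $\int w_x(t)^2dt\le(d+1)^k$. So with $b=\lceil(d+1)^k/\tau^2\rceil$ uniform draws, $\mathrm E(\|(\tilde Pf-Pf)(\cdot,a)\|_1)\le2\tau\|f\|$.

Run $T$ steps of value iteration from zero, using $\tilde P$ with a fresh sample at each step and clipping the values to $[-1/(1-\beta),1/(1-\beta)]$. Let $e_j$ be the expected $L^1$ distance between the $j$th iterate and its exact counterpart. Each action preserves Lebesgue measure, so $f\mapsto(Pf)(\cdot,a)$ does not increase $L^1$ norms. Hence

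$$e_{j+1}\le|\mathbb A|\Big(e_j+\frac{2\tau}{1-\beta}\Big),\qquad\text{and so}\qquad e_T\le\frac{2\tau T|\mathbb A|^T}{1-\beta}.$$

Choose $T$ with $\beta^T/(1-\beta)\le\epsilon/2$, and then $\tau$ with $e_T\le\epsilon/2$. None of $T$, $\tau$, and $k$ depends on $d$. Each intermediate iterate is needed only at the next step's sample, so the running time is polynomial in $d$. □
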